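\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rg}{\mathrm{rg}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Mrow}{\mathcal{M}_{\mathrm{row}}}
\newcommand{\Mfree}{\mathcal{M}_{\mathrm{free}}}
\newcommand{\Mhier}{\mathcal{M}_{\mathrm{hier}}}

\title{Distribution-Free Prediction for Macro-Level Claims Reserving:\\
What a Single Paid Triangle Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
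The Dirichlet--Gamma reserving model writes each accident year as an ultimate
amount times an independent allocation over development years. We keep the
independence, discard both distributions, and ask which upper bounds on the
total reserve one paid triangle can guarantee. Payments are non-negative and
first payments positive; the guarantees need no moment or tail condition.
We obtain three results. First, with $I$ accident years of which $m<I$ are
open, the least worst-case exceedance probability of a finite bound is exactly
$m/I$ for exchangeable rows, $1/I$ for exchangeable allocations independent of
arbitrary ultimates, and $m/I^2$ when both assumptions hold. We also find the
exact values under i.i.d.\ sampling, for which the three confidence ceilings
of a $10\times10$ triangle are $10\%$, $96.1\%$ and $98.4\%$. Second, for
i.i.d.\ allocations independent of arbitrary ultimates, we construct loadings
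of the Chain-Ladder estimate with finite-sample exceedance probability at most
$\alpha\le1/2$, provided the number $n$ of closed years is at least
$7/\alpha$. Third, we price this guarantee on long-tailed Dirichlet--Gamma
triangles with $n=I^{\gamma+o(1)}$ and a first-year share that is not too
small. For $\gamma>1/2$ it adds nothing, to first order, to the normal
Chain-Ladder margin. For $\gamma<1/2$ it costs the fraction
$\log(1/\alpha)/n$ of the total ultimate, and no valid procedure achieves a
smaller constant. On square triangles with Gamma ultimates no valid bound is
consistent.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Reserve bounds and their guarantees}

A solvency statement consists of an upper bound on the outstanding claims and
a probability. In macro-level reserving both come from one paid triangle.
\citet{VOV2026} ask how much of a predictive distribution that triangle
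determines. They work in a Dirichlet--Gamma hierarchy, find by simulation that
their nominal $95\%$ intervals under-cover at realistic sizes, and attribute
part of the shortfall to a lack of information in the data.

A limit of information should bind every procedure, and what the data supply
should be separated from what the assumed distributions supply. We therefore
ask two questions with the distributions left unknown. At what confidence can
a triangle bound its own reserve? And how far above the true amount must such
a bound lie?

One expects a negative answer. The reserve is a sum of many unbounded terms,
and the argument of \citet{BS1956} seems to apply: add a rare and very large
payment to the last development year. It can be absent from all closed years
and present in an open one, and the triangle shows no trace of it. This
argument is correct for independent and identically distributed rows
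(Proposition~\ref{prop:noindep}). It fails in the hierarchy.

\subsection{Why independence of size and timing}

Besides its two distributions, the hierarchy assumes that how much a year pays
is independent of when it pays. A very large ultimate then inflates the early
payments and is seen. To stay hidden it must fall in the same year as a very
slow allocation, and the two rare events are independent.

The simplest consequence concerns one open year and $n$ closed years. Bound
its ultimate by the larger of two amounts: the largest closed ultimate, and
its paid amount divided by the smallest share that a closed year had paid at
the same age. The first is an anchored forecast and the second a Chain-Ladder
type forecast. With i.i.d.\ ultimates and allocations each fails with
probability at most $1/(n+1)$, and by independence their maximum fails with
probability at most $1/(n+1)^2$.

Much more is true, because a slow allocation that is \emph{not} paired with a
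large ultimate also leaves a trace, namely a small first payment. Open years
thus carry evidence as well, and even a triangle with one closed year supports
a high confidence.

\subsection{Contributions}

The first contribution is the exact confidence ceiling of a triangle of any
shape (Theorem~\ref{thm:ceiling}). Suppose that $m$ of the $I$ accident years
are open. Exchangeability of the rows permits finite bounds with exceedance
probability $m/I$. Exchangeable allocations independent of the ultimates
permit $1/I$, whatever the ultimates are. The two assumptions together permit
the product $m/I^2$. One explicit bound attains all three values, and no finite
bound improves on any of them. For i.i.d.\ sampling the values are
\[
\frac mI,\qquad \frac1I\Bigl(1-\frac1I\Bigr)^{I-1},\qquad
\sup_{t>0}\frac{(1+t^2)^m-1}{(1+t)^{2I}-1}.
\]

The second contribution is a finite-sample guarantee for loaded Chain-Ladder
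estimates (Theorem~\ref{thm:valid}). It requires i.i.d.\ allocations
independent of the ultimates, and at least $7/\alpha$ closed years for
exceedance probability $\alpha$. It holds for every allocation law and every
vector of ultimates, hence under any accident-year frailty, however heavy-tailed
or dependent. The key step is that the regularity needed for a normal
approximation can be certified from the triangle.

The third contribution is the price of the guarantee
(Theorems~\ref{thm:upper} and~\ref{thm:lower}), computed on long-tailed
Dirichlet--Gamma triangles with $n=I^{\gamma+o(1)}$ closed years
(Definition~\ref{def:design}). There is a transition at $n=\sqrt I$. Above it,
the guaranteed margin agrees to first order with the normal Chain-Ladder
margin. Below it, the margin is the fraction $\log(1/\alpha)/n$ of the total
ultimate, about $3/n$ at $95\%$ confidence. This constant is optimal among all
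valid procedures, and the margin is of larger order than the Chain-Ladder
prediction error itself.

\subsection{Related literature}

The Dirichlet allocation was proposed for paid triangles by \citet{SS2021},
and our starting point is its analysis by \citet{VOV2026}. \citet{VO2026}
studies which dispersion parameters of a related parametric hierarchy a
triangle recovers. The model of \citet{Mack1993} is distribution-free but
delivers a mean squared error, not a quantile. Quantiles are usually obtained
from a bootstrap \citep{EV2002}, and the available theory is largely asymptotic
\citep{HN2018,SJ2023,EL2024}. We know of no published finite-sample bound on the
total reserve that is valid over all laws of unbounded ultimates and of
allocations.

Distribution-free prediction by ranks goes back to \citet{Wilks1941} and
underlies conformal prediction \citep{VGS2005}. \citet{Hong2026} treats
individual insurance claims, \citet{ZZZ2026} latent variables, and
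\citet{DY2025} general group symmetries. Closest to our target is
\citet{LTD2024}, who predict the mean of a batch of exchangeable outcomes. Their
bound uses the supremum of the outcome range for a test point that may exceed
all calibration points. For unbounded outcomes this is the barrier $m/I$, which
we include for comparison and do not claim as new. That i.i.d.\ sampling can
improve on exchangeability by a factor of about $e$ is known for a single
prediction \citep{Vovk2025}.

Several tools are borrowed. Bounding a nuisance quantity first, at a small cost
in level, follows \citet{BB1994}. \citet{RW2000} combine finite-sample validity
with first-order efficiency for the mean of a \emph{bounded} variable. The
constant $\log(1/\alpha)/n$ is that of the rule of three for unobserved events
\citep{HL1983}; the new point is that it is the exact loading for a reserve
with unbounded payments. The row-wise form of the Chain-Ladder is classical
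\citep[see][]{KNN2009}.

\subsection{Paper structure}

Section~\ref{sec:notation} defines the models. Section~\ref{sec:ceiling}
determines the ceilings, Section~\ref{sec:cl} constructs the Chain-Ladder
bounds, and Section~\ref{sec:price} prices them. Section~\ref{sec:illustration}
evaluates the ceilings and Section~\ref{sec:discussion} discusses the results.
The normal approximation is proved in Appendix~\ref{app:proofs}.

\section{Notation and data structure}\label{sec:notation}

There are $I$ accident years $i=1,\dots,I$ and $J$ development years
$j=0,\dots,J-1$, with $I\ge J\ge2$. The incremental payments satisfy
$X_{i0}>0$ and $X_{ij}\ge0$. Year $i$ has ultimate $S_i=\sum_jX_{ij}$ and
allocation $P_i=(X_{ij}/S_i)_j$. Its cumulative payments and shares are
\[
C_{ik}=\sum_{j\le k}X_{ij},\qquad W_{ik}=C_{ik}/S_i,\qquad W_i=(W_{ik})_k .
\]
The triangle $\D$ contains year $i$ up to lag $k_i=\min(I-i,J-1)$. The first
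$n=I-J+1$ years are \emph{closed}, and the other $m=I-n$ are \emph{open}. Put
$T_i=S_1+\dots+S_i$, $T=T_I$ and $S_{\max}=\max_iS_i$. The total reserve is
$R=T-\sum_iC_{i,k_i}$, so bounding $R$ is the same as bounding $T$.

\begin{definition}[Models]\label{def:models}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In $\Mrow$ the rows $(X_{ij})_j$ are i.i.d.
\item In $\Mfree$ the allocations are i.i.d.\ and jointly independent of
$(S_1,\dots,S_I)$. The ultimates have any joint law and may be constants.
\item In $\Mhier=\Mrow\cap\Mfree$ the ultimates are i.i.d.\ as well.
\end{enumerate}
The \emph{exchangeable version} of each model has ``exchangeable'' in place of
``i.i.d.'' Unless it is named, the i.i.d.\ version is meant.
\end{definition}

Thus $\Mfree$ has free accident-year levels, and $\Mhier$ is the
Dirichlet--Gamma hierarchy at equal exposures with both laws unrestricted.
None of the models restricts the dependence between the components of an
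allocation.

A \emph{bound} is a measurable function $U=U(\D)$ with values in $(0,\infty]$.
It is \emph{finite} if it never equals $\infty$, and \emph{valid at level
$\alpha$} on a model $\mathcal M$ if $\Pr(T>U)\le\alpha$ under every law in
$\mathcal M$. Let
\[
\alpha^*(\mathcal M)=\inf_{U\text{ finite}}\ \sup_{\Pr\in\mathcal M}\Pr(T>U).
\]
We call $1-\alpha^*(\mathcal M)$ the \emph{confidence ceiling}. Finally,
$\rg(x)=\max_ix_i-\min_ix_i$, $l\vee L=\max(l,L)$, $\Phi$ is the standard
normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\section{The confidence ceiling}\label{sec:ceiling}

\subsection{Cancellation between size and timing}

The following lemma says that independent noise rarely conceals the spread of
a signal.

\begin{lemma}[Range inequality]\label{lem:range}
If $s\in\mathbb R^I$ is fixed and $(u_1,\dots,u_I)$ is exchangeable, then
\[
\Pr\{\rg(s)>2\,\rg(s-u)\}\le 1/I .
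\]
\end{lemma}

\begin{proof}
Assume $\rg(s)>0$, and let $i_+$ and $i_-$ index a largest and a smallest entry
of $s$. Let $B_-$ consist of the $a\ge1$ indices with
$s_i\le(s_{i_+}+s_{i_-})/2$, and $B_+$ of the other $b=I-a\ge1$. On the stated
event, $s_i-s_j\ge\rg(s)/2$ implies $u_i>u_j$. Hence $u_{i_+}>u_j$ for all
$j\in B_-$, and $u_{i_-}<u_j$ for all $j\in B_+$. Breaking ties at random
preserves these inequalities and makes the ordering of $u$ uniform. Their
probability is therefore at most its value for independent uniform variables,
\[
\iint_{0<w<v<1}v^{a-1}(1-w)^{b-1}\,dv\,dw
=\frac1{ab}\Bigl\{1-\binom Ia^{-1}\Bigr\}.
\]
This equals $1/I$ if $\min(a,b)=1$. Otherwise $ab\ge a+b=I$.
\end{proof}

\subsection{The exact values}

The next theorem gives the ceiling in all six models.

\begin{theorem}[Confidence ceilings]\label{thm:ceiling}
For all $I\ge J\ge2$, the value of $\alpha^*$ is as follows.
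\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
& $\Mrow$ & $\Mfree$ & $\Mhier$\\
\midrule
Exchangeable & $m/I$ & $1/I$ & $m/I^2$\\[6pt]
I.i.d. & $m/I$ & $\dfrac1I\Bigl(1-\dfrac1I\Bigr)^{I-1}$ &
$v_{I,m}:=\displaystyle\sup_{t>0}\frac{(1+t^2)^m-1}{(1+t)^{2I}-1}$\\
\bottomrule
\end{tabular}
\end{center}
All three exchangeable values are attained by
\begin{equation}\label{eq:U0}
U_0=I\,\max_{l\le n}S_l\,\Bigl(\frac{\max_iX_{i0}}{\min_iX_{i0}}\Bigr)^{2}.
\end{equation}
\end{theorem}

\begin{proof}
Both directions use one combinatorial event. Suppose year $i$ carries a pair
of labels $(a_i,b_i)$ in $\mathbb Z\cup\{-\infty\}$. Call an integer $k$
\emph{concealed} if every closed year has both labels below $k$, every open
year has either both labels below $k$ or both equal to $k$, and the second case
occurs at least once. At most one $k$ is concealed. If $(a_i)$ and $(b_i)$ are
independent i.i.d.\ sequences, put $Q_k=\Pr(a_1\le k)\Pr(b_1\le k)$ and
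$q_k=\Pr(a_1=k)\Pr(b_1=k)$. Then
\begin{equation}\label{eq:conceal}
\Pr(k\text{ is concealed})=Q_{k-1}^{\,n}\bigl\{(Q_{k-1}+q_k)^m-Q_{k-1}^{\,m}\bigr\}.
\end{equation}

\emph{Step 1: lower bounds.} Fix a finite bound $U$. Given scales
$1=h_0<h_1<\cdots$, let a year with labels $a,b\ge0$ have ultimate $h_a$, pay
the share $1/(Jh_b)$ at each lag $j\le J-2$, and pay the rest at the last lag.
Labels in $\{0,\dots,k-1\}$ generate finitely many triangles. We can therefore
choose $h_k$, recursively, to exceed $U$ on all of them. An open year with
labels $(k,k)$ shows the same cells as one with labels $(0,0)$. So if some
$k\ge1$ is concealed, then $T\ge h_k>U$. It remains to choose the labels.

For $\Mrow$, let $a_i=b_i$ be i.i.d.\ uniform on $\{1,\dots,N\}$. The
probability of concealment tends to $m/I$ as $N\to\infty$.

For $\Mfree$, let $a=(0,\dots,0,1)$. A uniformly permuted copy $b$ of $a$ gives
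probability $1/I$, and i.i.d.\ Bernoulli$(1/I)$ labels $b_i$ give
$I^{-1}(1-1/I)^{I-1}$.

For $\Mhier$, independent uniform permutations $a$ and $b$ of $(0,\dots,0,1)$
give $m/I^2$. In the i.i.d.\ version, let all labels be independent on
$\{0,\dots,N\}$ with distribution function $(1+t)^{k-N}$. Then $q_k=t^2Q_{k-1}$
for $1\le k\le N$, and \eqref{eq:conceal} sums to
\[
\{(1+t^2)^m-1\}\sum_{j=1}^N(1+t)^{-2Ij}
\ \longrightarrow\ \frac{(1+t^2)^m-1}{(1+t)^{2I}-1}.
\]

\emph{Step 2: upper bounds under exchangeability.} From now on write
$s_i=\log S_i$, $u_i=-\log W_{i0}$ and $x_i=\log X_{i0}=s_i-u_i$. If $T>U_0$,
then $\max_is_i>\max_{l\le n}s_l+2\rg(x)$. Two events then occur:
$\mathcal E_1$, that no closed year attains $S_{\max}$, and
$\mathcal E_2=\{\rg(s)>2\rg(x)\}$. For exchangeable rows, $\mathcal E_1$ has
probability at most $m/I$ given the unordered rows. For exchangeable
allocations independent of the ultimates, $\Pr(\mathcal E_2)\le1/I$ by
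Lemma~\ref{lem:range}. Since $\mathcal E_2$ depends only on the unordered rows,
the two assumptions together give $\Pr(\mathcal E_1\cap\mathcal E_2)\le m/I^2$.
This also settles the i.i.d.\ version of $\Mrow$.

\emph{Step 3: the i.i.d.\ version of $\Mfree$.} Consider the finite bounds
\[
U^{(N)}=Ie^{NM},\qquad M=\max\{|x_1|,\dots,|x_I|,|s_1|,\dots,|s_n|\}.
\]
Take $N=2I$, condition on $s$, and put $z=\max_is_i$. The event $T>U^{(N)}$
implies $M<z/(2I)$, so we may assume $z>0$ and $s_1<z/(2I)$. The entries of $s$
then leave a gap in $[s_1,z]$ of length at least $(z-s_1)/(I-1)>z/I$. Its
midpoint $\tau$ depends only on $s$. On $\{T>U^{(N)}\}$ we have
$|s_i-\tau|>z/(2I)>|s_i-u_i|$ for every $i$, so that
$\{i:u_i>\tau\}=\{i:s_i>\tau\}$. The right side is a fixed set of some size
$b\in\{1,\dots,I-1\}$. With $p=\Pr(u_1>\tau)$, equality has probability
\[
p^b(1-p)^{I-b}\le(b/I)^b(1-b/I)^{I-b}\le I^{-1}(1-1/I)^{I-1}.
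\]
The last step holds because the middle term is log-convex in $b$ and symmetric
about $I/2$.

\emph{Step 4: the i.i.d.\ version of $\Mhier$.} Take $N>\max(4,3m)$. Let
$\omega$ be uniform on $[0,1)$ and independent of the payments. Give $y>0$ the
label $\lfloor\log_2y+\omega\rfloor$ and $y\le0$ the label $-\infty$, and let
$a_i,b_i$ be the labels of $s_i,u_i$.

Fix payments with $T>U^{(N)}$ and put $z=\max_i\max(s_i,u_i)$, so that $z>NM$.
Let $k$ be the label of $z$ and $\tau=2^{k-\omega}$. A number $y\le z$ has label
$k$ exactly when $y\ge\tau$. Since $\log_2(z/\tau)$ is uniform on $[0,1)$, the
point $\tau$ lies in $(z/2,z]$ and has density below $3/z$. Closed years satisfy
$s_l,u_l\le2M<z/2$, so their labels are below $k$. An open year has exactly one
label equal to $k$ only if $\tau$ falls between $s_i$ and $u_i$, which are less
than $z/N$ apart. Hence $k$ is concealed with probability at least $1-3m/N$
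over $\omega$, and
\[
(1-3m/N)\Pr(T>U^{(N)})\le\Pr(\text{some integer is concealed}).
\]

Now fix $\omega$ instead, so that \eqref{eq:conceal} applies. Its right side
vanishes if $q_k=0$ or $Q_{k-1}=0$, as $n\ge1$. Otherwise put
$t=(q_k/Q_{k-1})^{1/2}$. The Cauchy--Schwarz inequality gives
$Q_k\ge(\sqrt{Q_{k-1}}+\sqrt{q_k})^2=Q_{k-1}(1+t)^2$. Thus \eqref{eq:conceal}
equals
\[
Q_{k-1}^{\,I}\{(1+t^2)^m-1\}\le v_{I,m}\,Q_{k-1}^{\,I}\{(1+t)^{2I}-1\}
\le v_{I,m}\,(Q_k^{\,I}-Q_{k-1}^{\,I}).
\]
The sum over $k$ is at most $v_{I,m}$. So $U^{(N)}$ is valid at level
$v_{I,m}/(1-3m/N)$, and we let $N\to\infty$.
\end{proof}

\begin{remark}[Which assumption raises the ceiling]
The array used for $\Mrow$ in Step~1 is constant outside its last column. It
satisfies the assumptions of \citet{Mack1993}, with all variance parameters but
the last equal to zero, so those assumptions do not improve on $m/I$. In the
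other arrays only the last link ratio is random. Assuming independent link
ratios, as the Dirichlet law does, therefore changes none of the i.i.d.\
values. Taking $t=1/I$ shows that $m/\{(e^2-1)I^2\}\le v_{I,m}\le m/I^2$.
\end{remark}

\section{Valid Chain-Ladder bounds}\label{sec:cl}

The bounds of Section~\ref{sec:ceiling} are designed for confidence alone and
are very wide. This section constructs valid bounds that can be tight. We work
in $\Mfree$ and condition on the ultimates throughout.

\subsection{The Chain-Ladder error}

Let $\hat f_k=\sum_{l<I-k}C_{l,k+1}/\sum_{l<I-k}C_{lk}$ be the usual
development factors and $\phi_i=\prod_{k=k_i}^{J-2}\hat f_k\ge1$. The
Chain-Ladder estimate of $T_i$ is $\hat T_i=\sum_{l\le i}\phi_lC_{l,k_l}$, and
$\hat T=\hat T_I$. Write $\bar W_{i,k}=\sum_{l\le i}S_lW_{lk}/T_i$. For
$i\ge n$,
\begin{equation}\label{eq:product}
\frac{\hat T_i}{T_i}=\phi_i\bar W_{i,k_i}
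=\prod_{j=n+1}^{i}\frac{\bar W_{j,k_j}}{\bar W_{j-1,k_j}} .
\end{equation}
Indeed, all three expressions equal one at $i=n$. For $i>n$ we have
$\phi_i=\phi_{i-1}\bar W_{i-1,k_{i-1}}/\bar W_{i-1,k_i}$, which gives the second
equality. By induction it also gives $\hat T_{i-1}=\phi_i\sum_{l<i}C_{l,k_i}$,
and adding $\phi_iC_{i,k_i}$ gives the first.

Fix a cut $L\in\{n,\dots,I\}$. The part of the logarithmic error that arises
after year $L$ is
\[
\Delta_L=\log(\hat T/T)-\log(\hat T_L/T_L),
\]
so that $\Delta_n=\log(\hat T/T)$. Let $F_k=\E W_{1k}$ and
$y_i(w)=w_{k_i}/F_{k_i}-1$. The linear part of $\Delta_L$ will be
$\Xi_L=\sum_{l=1}^IS_lg_l(W_l)$, where
\begin{equation}\label{eq:g}
g_l(w)=\mathbf 1\{l>L\}\frac{y_l(w)}{T_l}
-\sum_{i>l\vee L}\Bigl(\frac1{T_{i-1}}-\frac1{T_i}\Bigr)y_i(w).
\end{equation}
Its variance $\sigma_L^2=\sum_lS_l^2\,\E g_l(W_l)^2$ is estimated by
\begin{equation}\label{eq:sigmahat}
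\hat\sigma_L^2=\sum_{l=1}^IC_{l,k_l}^2\,
\frac{\sum_{r\le n}\hat g_l(W_r)^2}{\sum_{r\le n}W_{r,k_l}^2}.
\end{equation}
Here $\hat g_l$ is \eqref{eq:g} with $\hat T_i$ in place of $T_i$ and
$\hat F_k=n^{-1}\sum_{r\le n}W_{rk}$ in place of $F_k$.

The next proposition controls the normal approximation through one unknown
number,
\[
K=\max\Bigl\{\frac1{F_0},\ \max_{i\ge n}\frac{iS_{\max}}{T_i}\Bigr\}\ge1 .
\]
It needs no lower bound on the variance, and its constant does not depend on
$I$ or $J$. The proof is in Appendix~\ref{app:proofs}.

\begin{proposition}[Normal approximation]\label{prop:normal}
There is an absolute constant $A\ge4$ with the following property. Let
$0<\delta\le1/2$ and $\Lambda=AK^5/\delta^2$, and suppose that
$\Lambda\le n\le L\le I$. Then $|S_lg_l|\le2K^2/L$ for all $l$, and
\begin{enumerate}[label=(\roman*)]
\item $\Pr(|\Delta_L-\Xi_L|>\Lambda/L)\le\delta$;
\item $\Pr(|\hat\sigma_L-\sigma_L|>\Lambda/\sqrt{nL})\le\delta$;
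\item for every $z\ge0$ and either sign,
\[
\Pr\bigl\{\pm\Delta_L>z\hat\sigma_L+(2+z)\Lambda/\sqrt{nL}\bigr\}
\le1-\Phi(z)+3\delta .
\]
\end{enumerate}
\end{proposition}

\subsection{Certifying regularity}

The number $K$ involves the largest of $m$ unobserved ultimates. The following
lemma bounds it from the triangle, with no union bound over the open years.
For $1/(n+1)\le\delta\le1/2$, let $w_*$ be the
$\lfloor\delta(n+1)\rfloor$-th smallest of $W_{10},\dots,W_{n0}$, and put
\[
\hat B=\frac{\max_iC_{i,k_i}}{w_*},\qquad
\hat K=\max\Bigl\{\frac1{\delta\hat F_0},\
\max_{i\ge n}\frac{i\hat B}{\sum_{l\le i}C_{l,k_l}}\Bigr\}.
\]

\begin{lemma}[Certificate]\label{lem:cert}
In $\Mfree$, $\Pr(S_{\max}>\hat B)\le\delta$. With probability at least
$1-2\delta$, both $K\le\hat K$ and $T\le\hat K\hat T$.
\end{lemma}

\begin{proof}
Given the ultimates, $S_{\max}$ is attained at a fixed index $i$. If year $i$
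is closed, then $S_{\max}\le\hat B$ because $w_*\le1$. If it is open, then
$S_{\max}>\hat B$ implies $W_{i0}<w_*$. Since $W_{10},\dots,W_{n0},W_{i0}$ are
exchangeable, this has probability at most
$\lfloor\delta(n+1)\rfloor/(n+1)\le\delta$. Markov's inequality gives
$\Pr(\delta\hat F_0>F_0)\le\delta$. Outside these two events, $K\le\hat K$
because $T_i\ge\sum_{l\le i}C_{l,k_l}$, and
$T\le I\hat B\le\hat K\sum_lC_{l,k_l}\le\hat K\hat T$.
\end{proof}

\subsection{Finite-sample validity}

Let $0<\alpha\le1/2$ and $n\ge7/\alpha$. Choose, without reference to the data,
a number $\delta\in[1/(n+1),\alpha/7)$ and a cut $L$. Put
\[
\alpha'=\alpha-7\delta,\qquad \hat\Lambda=A\hat K^5/\delta^2,\qquad
\hat\tau=\frac1n\Bigl\{\log\frac1{\alpha'}-\sum_{r\le n}\log W_{r,k_L}\Bigr\}.
\]
If $\hat\Lambda>n$, set $U_1=U_2=\hat K\hat T$. Otherwise set
\begin{align}
U_1&=\hat T\exp\Bigl\{z_{\alpha'}\hat\sigma_n
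+(2+z_{\alpha'})\frac{\hat\Lambda}{n}\Bigr\},\label{eq:U1}\\
U_2&=\hat T\exp\Bigl\{\hat\tau+2\hat K\sqrt{\frac{\hat\tau}{\delta L}}
+z_\delta\hat\sigma_L+(2+z_\delta)\frac{\hat\Lambda}{\sqrt{nL}}\Bigr\}.
\label{eq:U2}
\end{align}
The first bound spends its error probability on ordinary prediction error. The
second spends it on late payments that the closed years may have failed to
show.

\begin{theorem}[Finite-sample validity]\label{thm:valid}
With these choices, $U_1$ and $U_2$ are finite and valid at level $\alpha$ on
$\Mfree$.
\end{theorem}

\begin{proof}
Discard the event of probability at most $2\delta$ on which the conclusion of
Lemma~\ref{lem:cert} fails. If $\hat\Lambda>n$, both bounds then cover $T$.
This is always the case when $\Lambda>n$. We may therefore assume
$\Lambda\le n$, which is a condition on the parameters only, and consider
\eqref{eq:U1} and \eqref{eq:U2} with $\hat K\ge K$.

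Proposition~\ref{prop:normal}(iii) with $L=n$ gives
$\Pr(T>U_1)\le\alpha'+5\delta$.

For $U_2$, write $F=F_{k_L}$, $\tau=-\log F$ and $\bar W=\bar W_{L,k_L}$. By
\eqref{eq:product} and $\phi_L\ge1$,
\[
\log(T/\hat T)\le\tau-\log(\bar W/F)-\Delta_L .
\]
We bound the three terms in turn. The product $\prod_{r\le n}(W_{r,k_L}/F)$ has
mean one, so $\Pr(\tau>\hat\tau)\le\alpha'$ by Markov's inequality. Next,
$\bar W/F$ has mean one and variance at most $(K/L)(1-F)/F\le K^2\tau/L$. Put
$h=K\sqrt{\tau/(\delta L)}$. Then $h\le1/2$, because $\tau\le K$ and
$L\ge\Lambda$. By Chebyshev's inequality, $-\log(\bar W/F)\le-\log(1-h)\le2h$
except with probability $\delta$. Finally, by
Proposition~\ref{prop:normal}(iii),
$-\Delta_L\le z_\delta\hat\sigma_L+(2+z_\delta)\Lambda/\sqrt{nL}$ except with
probability $4\delta$. The exceptional probabilities, including the discarded
event, sum to $\alpha'+7\delta=\alpha$.
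\end{proof}

\section{The price of the guarantee}\label{sec:price}

We now let the Dirichlet--Gamma model be true, and measure what is lost by
requiring validity under every other law.

\subsection{The two regimes}

\begin{definition}[Long-tailed design]\label{def:design}
Let $I\to\infty$ with $n=I^{\gamma+o(1)}$ for some $0<\gamma\le1$. The
ultimates are i.i.d.\ Gamma with shape $\nu$ and rate $\beta$. Independently,
the allocations are i.i.d.\ $\mathrm{Dirichlet}(c\pi_0,\dots,c\pi_{J-1})$. The
parameters $\nu,\beta,c$ are fixed. For constants $c_1,c_2>0$, we have
$J\ge c_1I$, $c_1/J\le\pi_j\le c_2/J$ for all $j\ge1$, and
\begin{equation}\label{eq:pi0}
\pi_0\ge c_1/\sqrt{\log I}.
\end{equation}
\end{definition}

An example is a fixed first-year share with the remainder spread evenly.

\begin{theorem}[Size of the margin]\label{thm:upper}
Consider the long-tailed design with fixed $\alpha\in(0,1/2]$ and
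$\delta=1/\log I$. Then $1/\sigma_n=O_p(I^{1/2})$ and
$\sigma_n=O_p(I^{-1/2+\varepsilon})$ for every $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>1/2$, then
\[
\frac{\log(\hat T/T)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\log(U_1/\hat T)}{\sigma_n}\xrightarrow{p}z_\alpha,\qquad
\Pr(T>U_1)\to\alpha .
\]
\item If $\gamma<1/2$ and $L=\lceil\sqrt I\,\rceil$, then
\[
n\log(\hat T/T)\xrightarrow{p}0,\qquad
n\log(U_2/T)\xrightarrow{p}\log(1/\alpha).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: $\hat B$, $\hat K$ and $K$ are $O_p(I^\varepsilon)$ for every
$\varepsilon>0$.} Put $p=c_1/\sqrt{\log I}$. The share $W_{10}$ is
stochastically at least $\mathrm{Beta}(cp,c(1-p))$. For large $I$ it follows
that $\Pr(W_{10}\le w)\le c_3w^{cp}$ for $w\le1/2$, with $c_3\ge1$ depending
only on $c$. Take $w=\{\delta/(4c_3)\}^{1/(cp)}=I^{-o(1)}$. The number of
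closed years with $W_{r0}\le w$ is binomial with mean at most $n\delta/4$, and
$n\delta\to\infty$. Hence $\Pr(w_*>w)\to1$. As $S_{\max}=O_p(\log I)$, the claim
holds for $\hat B$.

The averages $i^{-1}\sum_{l\le i}X_{l0}$ form a reverse martingale, and
$\E W_{10}^2\le\pi_0$. By Doob's inequality they exceed $\pi_0\E S_1/2$ for all
$i\ge n$, except with probability $O(1/(n\pi_0))=o(1)$. Likewise
$\Pr(\hat F_0\ge\pi_0/2)\to1$. This proves the claim for $\hat K$, and
Lemma~\ref{lem:cert} transfers it to $K$. In particular $\Lambda$ and
$\hat\Lambda$ are at most $n$ with probability tending to one.

\emph{Step 2: the variance.} For $i>n$ we have $1-F_{k_i}\le c_2i/J$, and so
$\E y_i(W_1)^2\le(1-F_{k_i})/F_{k_i}\le c_2Ki/J$. Also
$S_l(1/T_{i-1}-1/T_i)\le K^2/\{i(i-1)\}$. Minkowski's inequality applied to
\eqref{eq:g} bounds $S_l^2\E g_l(W_l)^2$ by a constant times
$K^5/\{J(l\vee L)\}$. Summing over $l$ gives
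$\sigma_L=O_p(I^{-1/2+\varepsilon})$ for any sequence of cuts.

For the lower bound take $L=n$ and an open year $l$. By \eqref{eq:g},
$g_l(W_l)+1/T$ is a linear form in $(W_{lk})_{k\le k_l}$, with mean $1/T$. It
is thus $W_{l,k_l}$ times a function of the ratios
$(W_{lk}/W_{l,k_l})_{k\le k_l}$. Under the Dirichlet law these ratios are
independent of $W_{l,k_l}$. Hence $\E\{g_l(W_l)\mid W_{l,k_l}\}=y_l(W_l)/T$, and
\[
\sigma_n^2\ge\frac1{T^2}\sum_{l>n}S_l^2\,\frac{1-F_{k_l}}{(c+1)F_{k_l}} .
\]
At least $m/2$ open years have $1-F_{k_l}\ge c_1/4$. The law of large numbers
gives $1/\sigma_n=O_p(I^{1/2})$.

\emph{Step 3: part (i).} Here $\Lambda/n$, $\hat\Lambda/n$ and $K^2/n$ are all
$o_p(\sigma_n)$. By Proposition~\ref{prop:normal},
$\hat\sigma_n/\sigma_n\to1$ in probability and $\Delta_n=\Xi_n+o_p(\sigma_n)$.
Given the ultimates, $\Xi_n$ is a sum of independent centred terms bounded by
$2K^2/n$. So $\Xi_n/\sigma_n$ is asymptotically standard normal by the
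Berry--Esseen inequality, and the three limits follow.

\emph{Step 4: part (ii).} We have $1-F_{k_L}=O(L/I)=o(1/n)$. With $\psi$ the
digamma function, $-\sum_{r\le n}\log W_{r,k_L}$ is non-negative with mean
$n\{\psi(c)-\psi(cF_{k_L})\}\to0$. Thus $n\hat\tau\to\log(1/\alpha)$ in
probability. The ratio $n/L$ decays as a power of $I$. By Steps 1 and 2 and
Proposition~\ref{prop:normal}(ii), the other three terms in the exponent of
\eqref{eq:U2} are therefore $o_p(1/n)$. Part (iii) of that proposition with
$z=z_\delta$ then gives $\Delta_L=o_p(1/n)$.

It remains to show that $\log(\hat T_L/T_L)=\log\phi_L+\log\bar W_{L,k_L}$ is
$o_p(1/n)$. For the second term, $\E(1-\bar W_{L,k_L})=1-F_{k_L}=o(1/n)$. For
the first,
\[
0\le\log\phi_L\le\sum_{i=n+1}^{L}
\frac{\bar W_{i-1,k_i+1}-\bar W_{i-1,k_i}}{\bar W_{i-1,k_i}} .
\]
The numerators are non-negative, with total mean $1-F_{k_L}$. With probability
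tending to one the denominators are all at least $F_{k_L}/2\ge1/4$, by
\eqref{eq:Omega} in the appendix.
\end{proof}

\subsection{Optimality of the loading}

In part (ii) the loading dwarfs the prediction error. The next theorem shows
that no procedure avoids it, even if validity is required only on the smaller
model $\Mhier$. The competing law must keep size and timing independent, so a
late payment cannot simply be added. We obtain it by factorising the Gamma law.

\begin{theorem}[Necessary loading]\label{thm:lower}
Let $I\to\infty$ with $n/I\to0$. For each $I$ let $U$ be valid at level
$\alpha\in(0,1)$ on $\Mhier$. Suppose the true law lies in $\Mhier$, with
ultimates of a fixed Gamma law and with any allocation law, possibly depending
on $I$.
\begin{enumerate}[label=(\roman*)]
\item If $n\to\infty$, then for every $\lambda>0$
\[
\limsup_{I\to\infty}\Pr\{n\log(U/T)\le\lambda\}\le\alpha e^{\lambda}.
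\]
In particular, this probability cannot tend to one if $\lambda<\log(1/\alpha)$.
\item If $n$ is fixed, there is a $\kappa>0$ with
$\limsup_{I\to\infty}\Pr\{U\le(1+\kappa)T\}<1$. In particular, $U/T$ does not
tend to one in probability on square triangles.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ be the Gamma shape. Take $\eta,\epsilon\in(0,1)$, put
$\theta=\epsilon/(1-\epsilon)$, and suppose that $\zeta=\theta\eta^{-\nu}<1$.
Let $f_j$ be the density of $\eta^jS_1$, so that $f_{j+1}\le\eta^{-\nu}f_j$.
The series
\[
f^\circ=\frac1{1-\epsilon}\sum_{j\ge0}(-\theta)^jf_j
\]
alternates with decreasing terms, whence
\begin{equation}\label{eq:sandwich}
(1-\zeta)f_0\le(1-\epsilon)f^\circ\le f_0 .
\end{equation}
It integrates to one and is therefore a density.

Let $S_i^\circ$ have density $f^\circ$, let $H_i$ equal $\eta$ with probability
$\epsilon$ and one otherwise, and let $P_i$ have the true allocation law, all
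independently. The product $S_i=S_i^\circ H_i$ has density
$\sum_j(-\theta)^jf_j+\theta\sum_j(-\theta)^jf_{j+1}=f_0$. So the array $X$
with ultimates $S_i$ and allocations $P_i$ has the true law. Define a second
array $X^\circ$ with ultimates $S_i^\circ$ and allocations
\[
H_iP_i+(1-H_i)\,(0,\dots,0,1).
\]
Its law belongs to $\Mhier$, and its total is
$T^\circ=T+\sum_iS_i^\circ(1-H_i)$. The arrays differ only in the last column,
and only in years with $H_i=\eta$. On $\mathcal E=\{H_1=\dots=H_n=1\}$ they
have the same triangle. For $\rho>1$ let $\mathcal B=\{U\le\rho T\}$, with $U$
computed from $X$. Validity for $X^\circ$ gives
\begin{equation}\label{eq:couple}
\alpha\ge\Pr(\mathcal B\cap\mathcal E)-\Pr(T^\circ\le\rho T).
\end{equation}

(i) Take $\rho=e^{\lambda/n}$ and $\epsilon=\mu/n$, with $\eta$ and $\mu$ fixed
and $(1-\eta)\mu>\lambda$. By \eqref{eq:sandwich}, $f^\circ/f_0=1+O(1/n)$
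uniformly. The difference $T^\circ-T$ has mean $I\epsilon(1-\eta)\E S_1^\circ$
and variance $O(I\epsilon)$, and $I\epsilon\to\infty$. Hence
$n(T^\circ-T)/T\to(1-\eta)\mu$ in probability, and the last term of
\eqref{eq:couple} tends to zero.

Conditioning on $\mathcal E$ changes the law of $X$ only by giving the $n$
closed ultimates the density $f^\circ$. The $\chi^2$-divergence of the
conditional law from the true one is $\{1+O(n^{-2})\}^n-1\to0$. So
$\Pr(\mathcal B\mid\mathcal E)=\Pr(\mathcal B)+o(1)$. Since
$\Pr(\mathcal E)\to e^{-\mu}$, we obtain
$\limsup\Pr(\mathcal B)\le\alpha e^\mu$. Now let $\eta\downarrow0$ and
$\mu\downarrow\lambda$.

(ii) Take $\eta=1/2$, and fix $\epsilon$ so small that $\zeta<1$ and
$(1-\zeta)^n>\alpha$. Put $\kappa=\epsilon/2$ and $\rho=1+\kappa$. Then
$T^\circ/T\to1/(1-\kappa)>\rho$ in probability. By \eqref{eq:sandwich},
$\Pr(\mathcal B\cap\mathcal E)\ge(1-\zeta)^n\Pr(\mathcal B)$. Thus
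\eqref{eq:couple} gives $\limsup\Pr(\mathcal B)\le\alpha(1-\zeta)^{-n}<1$.
\end{proof}

\subsection{The roles of independence and anchoring}

Without independence of size and timing, permission to report an infinite
bound on suspicious triangles is of little help. The following is the
contamination argument of \citet{BS1956} in the present setting.

\begin{proposition}[Rows without independence]\label{prop:noindep}
If $U$ is valid at level $\alpha$ on $\Mrow$, then under every law in $\Mrow$
\[
\Pr(U<\infty)\le\alpha\,\frac Im\Bigl(\frac In\Bigr)^{n/m}.
\]
The right side tends to $\alpha$ if $n/I\to0$.
\end{proposition}

\begin{proof}
Add a constant $M$ to the last cell of each row, independently with probability
$1-p$. The new law is in $\Mrow$. With probability $p^n(1-p^m)$ some open year
and no closed year is altered. The triangle is then unchanged and the total
exceeds $M$. Hence $\alpha\ge p^n(1-p^m)\Pr(U\le M)$. Let $M\to\infty$ and take
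$p^m=n/I$.
\end{proof}

Anchoring has a different role. With i.i.d.\ ultimates the youngest years can
be predicted from the others, which removes condition \eqref{eq:pi0}.

\begin{proposition}[Anchoring the youngest years]\label{prop:anchor}
Consider the long-tailed design without \eqref{eq:pi0}, and let
$\alpha\in(0,1/2]$. For large $I$ there are finite bounds $U$, valid at level
$\alpha$ on $\Mhier$, such that $\log(U/T)=O_p(I^{-1/2+\varepsilon})$ for every
$\varepsilon>0$ if $\gamma>1/2$, and $n\log(U/T)\to\log(1/\alpha)$ in
probability if $\gamma<1/2$.
\end{proposition}

\begin{proof}
Let $d=\lceil I/\sqrt{\log I}\,\rceil$, $I'=I-d$ and $\delta=1/\log I'$. Delete
the $d$ youngest years and merge lags $0,\dots,d$. The reduced triangle has the
same $n$, and satisfies Definition~\ref{def:design} in full after a change of
$c_1$. On it compute $\hat B$ and the appropriate bound $U'\in\{U_1,U_2\}$ for
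$T_{I'}$, at level $\alpha-d/I-2\delta$. Put
\[
U=\frac I{I'}\bigl(U'+\hat B\sqrt{d/\delta}\bigr).
\]
Under any law in $\Mhier$, a retained year attains $S_{\max}$ with probability
at least $1-d/I$. So $\Pr(S_{\max}>\hat B)\le d/I+\delta$ by
Lemma~\ref{lem:cert}. Given the unordered ultimates, $T-T_{I'}$ is the total of
a simple random sample of size $d$, with mean $dT/I$ and variance at most
$dS_{\max}^2$. By Chebyshev's inequality,
$T\le(I/I')(T_{I'}+S_{\max}\sqrt{d/\delta})$ except with probability $\delta$.
This proves validity.

Under the design, $IT_{I'}/(I'T)=1+O_p(I^{-1/2})$ and
$\hat B\sqrt{d/\delta}/T=O_p(I^{-1/2+\varepsilon})$. The limits follow from
Theorem~\ref{thm:upper}, whose proof uses the level only through
$\alpha'\to\alpha$.
\end{proof}

\section{Numerical illustration}\label{sec:illustration}

The ceilings depend only on the shape of the triangle, and
Table~\ref{tab:ceil} evaluates them for four shapes. The first is that of the
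Taylor--Ashe and RAA benchmarks. The second is the main simulation design of
\citet{VOV2026}.

\begin{table}[ht]\centering
\caption{Confidence ceilings $1-\alpha^*$ (\%) from Theorem~\ref{thm:ceiling}.
The two versions of $\Mrow$ have the same ceiling.}\label{tab:ceil}
\begin{tabular}{@{}ccccccc@{}}
\toprule
& & $\Mrow$ & \multicolumn{2}{c}{$\Mfree$} & \multicolumn{2}{c}{$\Mhier$}\\
\cmidrule(lr){4-5}\cmidrule(lr){6-7}
$I$ & $J$ & & exch. & i.i.d. & exch. & i.i.d.\\
\midrule
10 & 10 & 10 & 90 & 96.1 & 91.00 & 98.4\\
10 & 5  & 60 & 90 & 96.1 & 96.00 & 99.3\\
20 & 20 & 5  & 95 & 98.1 & 95.25 & 99.2\\
20 & 10 & 55 & 95 & 98.1 & 97.75 & 99.6\\
\bottomrule
\end{tabular}
\end{table}

With i.i.d.\ allocations independent of the ultimates, ten accident years admit
a finite $95\%$ bound with neither an anchor nor a distributional family. They
admit no finite $99.5\%$ bound in either of the first two shapes, even in
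$\Mhier$. A procedure that always reports such a figure relies on a further
assumption.

\section{Discussion}\label{sec:discussion}

The Dirichlet--Gamma hierarchy combines a structural assumption with two
distributional ones. The structural assumption alone raises the confidence
ceiling of a square triangle with exchangeable rows from $1/I$ to more than
$1-1/I$. It does so by forcing a large unpaid amount to leave evidence in the
paid cells, except on an event whose probability we have computed exactly.

Confidence and precision draw on different parts of the triangle. Every
accident year contributes to confidence, through its first payment. Precision
depends on the closed years. On the long-tailed design, a number of closed
years polynomially larger than $\sqrt I$ suffices for the normal Chain-Ladder
margin, with a vanishing relative correction, to carry a distribution-free
guarantee. With polynomially fewer, the dominant term is a loading for late
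development that has not been observed. No variance estimate supplies that
term, since it is needed even where the actual prediction error is of smaller
order.

\subsection{Limitations}

The guarantees are unconditional, and we do not estimate $p(R\mid\D)$.
Distribution-free conditional coverage meets known obstructions
\citep{BCRT2021}. Markov's inequality gives a weaker statement: a bound valid at
level $\alpha\varepsilon$ has conditional exceedance probability at most
$\alpha$, outside a set of triangles of probability $\varepsilon$.

The results describe what is attainable and are not a procedure for a ten-year
triangle. The bounds near the ceiling are very wide. The constant $A$ has not
been evaluated, the power of $K$ has not been optimised, and the margins of
Theorem~\ref{thm:upper} are asymptotic. Optimality among all procedures is
proved for $\gamma<1/2$. For $\gamma>1/2$ we match the Chain-Ladder margin,
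which another predictor may improve. The case $\gamma=1/2$ is left open.

Finally, the models themselves are assumptions. Calendar effects and changing
settlement speed \citep{Meyers2015} lie outside them. So, for $\Mfree$ and
$\Mhier$, does a tendency of large years to pay late, and
Proposition~\ref{prop:noindep} shows what is lost if that dependence is left
unrestricted.

\appendix
\section{Proofs and derivations}\label{app:proofs}

This appendix proves Proposition~\ref{prop:normal}. The ultimates are fixed and
$n\ge AK^5/\delta^2$. The symbol $\lesssim$ hides absolute constants that do
not depend on $A$, and $A$ is chosen large enough at the end.

Two classical inequalities are used. The empirical distribution function of $n$
i.i.d.\ variables has expected uniform error $\lesssim n^{-1/2}$
\citep{DKW1956}. If independent centred variables are bounded in absolute value
by $b$ and their sum has variance $\sigma^2>0$, then the distribution function
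of the standardised sum is uniformly within $b/\sigma$ of $\Phi$
\citep[the Berry--Esseen inequality; see][]{vB1972}.

\subsection{Linearisation}

Put $Y_{li}=y_i(W_l)$. These variables are centred, with $-1\le Y_{li}\le K$
and $\E Y_{li}^2\le K$. Also $S_l/T_i\le K/i$ for all $l$ and all $i\ge n$. The
coefficients in \eqref{eq:g} have absolute sum at most $2/T_{l\vee L}$, so
\begin{equation}\label{eq:basic}
|g_l|\le\frac{2K}{T_{l\vee L}},\qquad |S_lg_l|\le\frac{2K^2}L,\qquad
\sum_{l=1}^I\Bigl(\frac{S_l}{T_{l\vee L}}\Bigr)^2\le\frac{2K^2}L .
\end{equation}

For $i>n$ let $a_i=S_i/T_i\le K/i$ and
\[
Z_i=\frac{\bar W_{i-1,k_i}}{F_{k_i}}-1=\sum_{l<i}\frac{S_l}{T_{i-1}}Y_{li}.
\]
The weights in $Z_i$ sum to one and are at most $K/(i-1)$. Hence
\[
\E Z_i^2\le\frac{K^2}{i-1},\qquad
\E Z_i^4\le\frac{3K^4}{(i-1)^2}+\frac{K^6}{(i-1)^3}\le\frac{4K^4}{(i-1)^2}.
\]
Markov's inequality and a union bound give
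\begin{equation}\label{eq:Omega}
\Pr(\Omega^c)\lesssim K^4/n,\qquad
\Omega=\{|Z_i|\le1/2\text{ for all }i>n\}.
\end{equation}

The factor with index $i$ in \eqref{eq:product} is $1+\epsilon_i$, where
\[
\epsilon_i=a_i\frac{Y_{ii}-Z_i}{1+Z_i}
=a_i(Y_{ii}-Z_i)-a_iY_{ii}Z_i+a_i\frac{(1+Y_{ii})Z_i^2}{1+Z_i}.
\]
On $\Omega$ we have $|\epsilon_i|\le3K^2/n\le1/2$, and so
$|\log(1+\epsilon_i)-\epsilon_i|\le\epsilon_i^2$. Therefore, on $\Omega$,
\begin{equation}\label{eq:expand}
\begin{split}
&\bigl|\log(1+\epsilon_i)-a_i(Y_{ii}-Z_i)+a_iY_{ii}Z_i\bigr|\\
&\qquad\le\rho_i:=2a_i(1+Y_{ii})Z_i^2+4a_i^2(Y_{ii}-Z_i)^2 .
\end{split}
\end{equation}
Since $Y_{ii}$ is independent of the earlier rows, $\E\rho_i\lesssim K^3/i^2$.
For the same reason the terms $a_iY_{ii}Z_i$ are martingale differences, with
variances $\lesssim K^5/i^3$. Exchanging the order of summation and using
$a_i/T_{i-1}=1/T_{i-1}-1/T_i$ shows that $\sum_{i>L}a_i(Y_{ii}-Z_i)=\Xi_L$.
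Summing \eqref{eq:expand} over $i>L$ thus yields
\[
\E\bigl(|\Delta_L-\Xi_L|\,\mathbf 1_\Omega\bigr)\lesssim K^3/L .
\]
The probability in part (i) is $\lesssim K^3/\Lambda+K^4/n\le2\delta^2/A$,
which proves that part.

We also need a bound that is uniform in $i$. Write the main terms of
\eqref{eq:expand} as $a_iY_{ii}(1-Z_i)-a_iZ_i$. The terms $a_iY_{ii}(1-Z_i)$
are martingale differences with total variance $\lesssim K^3/n$, and
$\sum_{i>n}a_i\E|Z_i|\lesssim K^2/\sqrt n$. Moreover
$\sum_{i>n}\E\rho_i\lesssim K^3/n\le K^2/\sqrt n$. Doob's inequality gives
\begin{equation}\label{eq:maxT}
\E\Bigl(\max_{i\ge n}|\log(\hat T_i/T_i)|\,\mathbf 1_\Omega\Bigr)
\lesssim K^2/\sqrt n .
\end{equation}

\subsection{The variance estimator}

Let $G_k=\E W_{1k}^2\ge K^{-2}$ and $\hat G_k=n^{-1}\sum_{r\le n}W_{rk}^2$. Each
map $k\mapsto W_{rk}$ is a distribution function on the lags. Draw one lag from
each. The $n$ draws are i.i.d.\ with distribution function $F$, and their
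empirical distribution function has conditional mean $\hat F$. Jensen's
inequality gives $\E\max_k|\hat F_k-F_k|\lesssim n^{-1/2}$. The same argument
applies to $k\mapsto W_{rk}^2$ and $\hat G$. Define
\[
\varepsilon_*=\max_{k,\ i\ge n}\ \max\Bigl\{\Bigl|\frac{F_k}{\hat F_k}-1\Bigr|,\
\Bigl|\sqrt{G_k/\hat G_k}-1\Bigr|,\ \Bigl|\frac{T_i}{\hat T_i}-1\Bigr|\Bigr\}.
\]
We have $K^2/(\delta\sqrt n)\le A^{-1/2}$. So for large $A$, the two bounds just
proved, \eqref{eq:Omega}, \eqref{eq:maxT} and Markov's inequality show that,
with probability at least $1-\delta/2$,
\begin{equation}\label{eq:eps}
\varepsilon_*\lesssim K^2/(\delta\sqrt n)\quad\text{and}\quad\varepsilon_*\le1 .
\end{equation}

We next compare $\hat g_l$ with $g_l$ on this event, at any vector $w$ of
cumulative shares. With the convention that $y_L$ and $y_{I+1}$ are read as
zero, summation by parts gives
\[
g_l=\sum_{i=l\vee L}^I\frac{y_i-y_{i+1}}{T_i}.
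\]
Both $w_k$ and $1/F_k$ are monotone in $k$, with values in $[0,1]$ and $[1,K]$.
Hence $\sum_{i=L}^I|y_i-y_{i+1}|\le4K$. Replacing $T_i$ by $\hat T_i$ thus
changes $g_l$ by at most $4K\varepsilon_*/T_{l\vee L}$. Replacing $F$ by
$\hat F$ then changes each $y_i$ by at most $K\varepsilon_*$, and the
coefficients in \eqref{eq:g} now have absolute sum at most
$2/\hat T_{l\vee L}\le4/T_{l\vee L}$. So
$|\hat g_l-g_l|\le8K\varepsilon_*/T_{l\vee L}$, and by \eqref{eq:basic}
\begin{equation}\label{eq:gdiff}
\Bigl|\sqrt{G_{k_l}/\hat G_{k_l}}\;\hat g_l-g_l\Bigr|
\le18K\varepsilon_*/T_{l\vee L}.
\end{equation}

Put $V_l=W_{l,k_l}^2/G_{k_l}$. Then $0\le V_l\le K^2$, $\E V_l=1$, and $V_l=1$
for closed years. Define
\[
\tilde\sigma^2=\frac1n\sum_{l\le I}\sum_{r\le n}S_l^2V_l\,g_l(W_r)^2,\qquad
\check\sigma^2=\frac1n\sum_{l\le I}\sum_{r\le n}S_l^2\,g_l(W_r)^2 .
\]
The estimator \eqref{eq:sigmahat} is $\tilde\sigma^2$ with $g_l$ replaced by
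$(G_{k_l}/\hat G_{k_l})^{1/2}\hat g_l$. The Euclidean triangle inequality,
with \eqref{eq:basic}, \eqref{eq:eps} and \eqref{eq:gdiff}, gives
\begin{equation}\label{eq:plug}
|\hat\sigma_L-\tilde\sigma|\lesssim\frac{K^3\varepsilon_*}{\sqrt L}
\lesssim\frac{K^5}{\delta\sqrt{nL}}
\end{equation}
with probability at least $1-\delta/2$.

If $\Sigma$ is a sum of independent variables with values in $[0,b]$, then
$\Var\,\Sigma\le b\,\E\Sigma$, and hence
$\E(\sqrt\Sigma-\sqrt{\E\Sigma})^2\le b$. We apply this twice. Summed over $r$,
the quantity $\check\sigma^2$ has mean $\sigma_L^2$ and independent terms of
size at most $8K^4/(nL)$. Summed over $l$, and given the closed years,
$\tilde\sigma^2$ has mean $\check\sigma^2$ and independent terms of size at
most $4K^6/L^2$. Hence $\E|\tilde\sigma-\sigma_L|\lesssim K^3/\sqrt{nL}$.
Markov's inequality and \eqref{eq:plug} prove part (ii) for large $A$.

\subsection{The tail bound}

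The summands of $\Xi_L$ are independent, centred and bounded by $b=2K^2/L$. If
$\sigma_L\ge b/\delta$, the Berry--Esseen inequality gives
$\Pr(\pm\Xi_L>z\sigma_L)\le1-\Phi(z)+\delta$. If $\sigma_L<b/\delta$,
Chebyshev's inequality gives $\Pr(|\Xi_L|>b\delta^{-3/2})\le\delta$. Since
$b\delta^{-3/2}\le\Lambda/L$ and $z\ge0$, in both cases
\[
\Pr(\pm\Xi_L>z\sigma_L+\Lambda/L)\le1-\Phi(z)+\delta .
\]
Combining this with parts (i) and (ii), and using $1/L\le1/\sqrt{nL}$, proves
part (iii). \qed

\end{document}
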